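\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ST}{^{\mathsf{T}}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\begin{center}
{\bf\Large The Exact Dimension Threshold for Efficient Estimation in Fixed-Design Generalized Linear Models with a Finitely Smooth Link, and the Limits of Averaging}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For generalized linear models whose link has three continuous derivatives, the maximum likelihood estimator and its distributed surrogates are known to be asymptotically efficient, under moment conditions on the design, with $p=o(\sqrt n)$ covariates. We determine how far the dimension can be raised by any estimator. We consider well-conditioned fixed designs with rows of squared length $O(p)$, bounded linear predictors, and $K$ clients of comparable size with $Kp\le n^{1-\delta}$. For pooled data, an estimator that is efficient in every direction exists for all such designs and links if and only if $p=O(n^{2/3}\log n)$. For links of H\"older smoothness $s\ge2$, the exact condition is $p=o(n^{1-1/s}\log n)$. For averages of arbitrary local estimators, the optimal error of a contrast, in the worst case over links and designs, has order $n^{-1/2}+\{Kp/(n\log n)\}^{s/2}$. One round of communication gives efficiency when the second term is negligible. Two rounds give efficiency up to the dimension threshold when $Kp\le n^{1-\delta}(np)^{-1/(2s)}$.
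\end{abstract}

\section{Introduction}\label{sec1}

When $n$ observations are spread over $K$ clients and communication is expensive, a regression model is usually fitted locally and the fits are combined on a server. The combination should be as accurate as an estimator that sees all the data. Whether this is possible depends on $K$ and on the number of covariates $p$, because averaging reduces the variance of the local fits but leaves their bias.

One-round procedures include the aggregated estimating equation (AEE) estimator of \citet{LX} and plain or bias-corrected averages \citep{ZDW,RN}. \citet{TJS} relate the admissible number of clients for given averaging rules to the order of the local bias. Further rounds are used by \citet{HH} and \citet{JLY}. Our starting point is \citet{ZYMTF}, who study generalized linear models (GLMs) with a fixed design and a link with three continuous derivatives. For $p=o(\sqrt n)$, they show that the maximum likelihood estimator (MLE) is efficient in every direction, and that the AEE estimator is efficient if $K=o(\sqrt n/p)$. They also show that the weighted average is $\sqrt{n/p}$-consistent if $K=O(\sqrt{n/p})$, after which one Fisher-scoring step gives efficiency. These are sufficient conditions for particular procedures. We ask what the same smoothness allows when the estimators may be chosen freely.

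The order $\sqrt n$ is the usual barrier for the MLE \citep{Portnoy,HS,GN}. \citet{Lin} pass it with the jackknife, which reaches $p\le n^{2/3-\delta}$ for identically distributed data under three derivatives and tail conditions in every direction. For functionals with bounded H\"older norm of order $s$, the optimal rate is $n^{-1/2}+(p/n)^{s/2}$ \citep{KZ,KL}; see also \citet{ZLZ}. That theory gives neither bound for our problem. A regression coefficient, as a function of the normalized mean vector, can have $k$th derivatives of order $p^{(k-1)/2}$. Conversely, a least favorable functional need not be a regression contrast, and our rate is in fact smaller by a power of $\log n$. Such logarithmic gains are known for sums of functions of independently observed parameters \citep{LNS,CL,JVHW,WY}. A general design has no such structure.

This paper makes three contributions, all for well-conditioned designs with rows of squared length $O(p)$, bounded linear predictors, balanced clients and $Kp\le n^{1-\delta}$.

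First, we find the exact dimension threshold over all estimators. Efficiency is attainable for every three times continuously differentiable link if and only if $p=O(n^{2/3}\log n)$. It is attainable for every link of H\"older smoothness $s\ge 2$ if and only if $p=o(n^{1-1/s}\log n)$.

Second, we find the exact worst-case rate of averaging when the local estimators are arbitrary. In Euclidean loss, the lower bound also covers well-conditioned, data-dependent matrix weights. For $s=3$, the optimal form of the condition $K=O(\sqrt{n/p})$ is $K=O((n/p)^{2/3}\log n)$.

Third, we give efficient distributed estimators. With three continuous derivatives, one round suffices when $Kp=O(n^{2/3}\log n)$. This contains the whole range in which \citet{ZYMTF} use two rounds. A second round allows polynomially many clients at the largest possible dimension.

Two ideas are borrowed. Polynomial approximation of logarithmic degree, and its dual in the form of moment-matching priors, come from \citet{LNS} and the later work cited above. Estimating a polynomial around a pilot from independent subsamples follows \citet{JH} and \citet{KL}. The main new ingredient is a monotone estimating equation that makes these devices work for every design, even when the pilot estimates some linear predictors badly.

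Section \ref{sec2} fixes the notation, and Section \ref{sec3} gives the estimators and theorems. Section \ref{sec4} presents examples of links, and Section \ref{sec5} concludes. The proofs are in the Appendix.

\section{Notations}\label{sec2}

The responses $y_1,\dots,y_n$ are independent, with densities
\[
c(y_i)\exp\{y_i\theta_i-b(\theta_i)\},\qquad \theta_i=u(z_i\ST\beta),
\]
from a fixed nondegenerate exponential family. The dispersion is known and absorbed into $\theta_i$ and $b$. Let $\Theta\ne\emptyset$ be the interior of the natural parameter space. The rows $z_i\in\mathbb R^p$ are nonrandom, and $p=p_n$ and $K=K_n$ may grow with $n$. The mean function, variance function, weight function and Fisher information are
\[
h=b'\circ u,\qquad v=b''\circ u,\qquad w=u'h'=(u')^2v,\qquad F_n(\beta)=\sum_{i=1}^n w(z_i\ST\beta)z_iz_i\ST .
\]
The true parameter is $\beta_0$, and we write $\eta_i=z_i\ST\beta_0$ and $e_i=y_i-h(\eta_i)$. Client $k$ holds the $n_k$ observations indexed by $J_k$.

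Fix $M>0$. A \emph{link} is a known function $u:[-M-1,M+1]\to\Theta$ with a continuous positive derivative. Since $b$ is analytic, $u$, $h$ and the usual link function $h^{-1}$ are equally smooth. For real $s\ge2$, let $\cH^s$ be the set of links whose derivative of order $\lceil s\rceil-1$ is H\"older continuous with exponent $s-\lceil s\rceil+1$. Let $\cC^3\subset\cH^3$ be the set of links with a continuous third derivative. This is the smoothness required by Assumption 5 of \citet{ZYMTF}.

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_m$ for the $L^m$ norm of a random variable, and $S_p$ for the unit sphere. The projection of $x\in\mathbb R$ onto $[-a,a]$ is $[x]_a$. Positive constants $c,C$ may depend on the family, the link and the fixed constants in the assumptions, but not on $n,p,K$, the design or $\beta_0$. Inequalities are asserted for all large $n$.

\section{Limits of asymptotically efficient estimation}\label{sec3}

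\subsection{Pooled estimators when $p\to\infty$}

Fix constants $0<C_{\min}\le1/2$, $C_{\max}\ge2$ and $0<\delta<1$. Pooled data correspond to $K=1$.

\begin{assumption}\label{A1}
For every $k$ and $i$,
\[
C_{\min}I\preceq\frac1{n_k}\sum_{i'\in J_k}z_{i'}z_{i'}\ST\preceq C_{\max}I
\qquad\text{and}\qquad \|z_i\|^2\le C_{\max}p .
\]
\end{assumption}

\begin{assumption}\label{A2}
$C_{\min}n/K\le n_k\le C_{\max}n/K$ for every $k$, and $Kp\le n^{1-\delta}$.
\end{assumption}

\begin{assumption}\label{A3}
$\beta_0$ belongs to $\cB_n=\{\beta:\max_i|z_i\ST\beta|\le M\}$.
\end{assumption}

\begin{remark}\label{rem1}
Assumption \ref{A3} makes explicit the boundedness used in Remark 1 of \citet{ZYMTF}. It gives $\|\beta_0\|\le C$. Those authors also assume $\sup_{\alpha\in S_p}\sum_i|\alpha\ST z_i|^4=O(n)$, which must be dropped in order to pass $\sqrt n$. Indeed, the choice $\alpha=z_i/\|z_i\|$ gives $\max_i\|z_i\|^4=O(n)$, while taking traces in Assumption \ref{A1} gives $\max_i\|z_i\|^2\ge C_{\min}p$. Thus their condition forces $p^2=O(n)$, and its version on each client forces $Kp^2=O(n)$.
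\end{remark}

An estimator $\hat\beta$ is called \emph{asymptotically efficient} if
\begin{equation}\label{eff}
\alpha\ST F_n^{1/2}(\beta_0)(\hat\beta-\beta_0)\to_d N(0,1)
\end{equation}
along every sequence of designs, parameters $\beta_0$ and directions $\alpha\in S_p$ allowed by the assumptions.

\begin{theorem}\label{thm1}
Let $K=1$ and $s\ge2$, and fix a sequence $p\le n^{1-\delta}$. Under Assumptions \ref{A1}--\ref{A3}, the following hold for every exponential family.
\begin{itemize}
\item[(i)] Every link in $\cH^s$ admits an asymptotically efficient estimator if and only if $p=o(n^{1-1/s}\log n)$.
\item[(ii)] Every link in $\cC^3$ admits an asymptotically efficient estimator if and only if $p=O(n^{2/3}\log n)$.
\end{itemize}
\end{theorem}

All our estimators are built from Algorithm \ref{alg1}. Put
\[
\kappa=\delta/20,\qquad T=\lceil s/(2\kappa)\rceil,\qquad L=\lfloor c_0\log n\rfloor,\qquad \tau(N)=A\sqrt{p\log n/N},
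\]
where the constants $A$ and $c_0\in(0,1]$ are chosen in Appendix A. Extend $h$ linearly outside $[-M-1,M+1]$. Then $h'$ is Lipschitz and $c\le h'\le C$ on $\mathbb R$.

\begin{algorithm}[ht]
\caption{Correction step at level $N$}\label{alg1}
Input: an index set $S$, a pilot $\beta^{(0)}$, and auxiliary estimators $\beta^{(1)},\dots,\beta^{(L)}$. Write $\tau=\tau(N)$. Steps 1--4 are performed for each $i\in S$.
\begin{algorithmic}[1]
\STATE Set $t_i=[z_i\ST\beta^{(0)}]_M$ and $R_i(d)=h(t_i+d)-h(t_i)-h'(t_i)d$.
\STATE Let $P_i(x)=\sum_{l=0}^La_{il}x^l$ be the best uniform approximation of degree at most $L$ to $R_i(2\tau x)$ on $[-1,1]$.
\STATE With $X_{ij}=(z_i\ST\beta^{(j)}-t_i)/(2\tau)$, set
\[
q_i=\Big[\sum_{l=0}^La_{il}\prod_{j=1}^lX_{ij}\Big]_{\tau^2n^\kappa}.
\]
\STATE Set $h_i(x)=h(x)-R_i([x-t_i]_{3\tau})$.
\STATE Return $\tilde F=\sum_{i\in S}w(t_i)z_iz_i\ST$ and the root $\hat\beta$ of
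\[
\Psi(\beta)=\sum_{i\in S}z_iu'(t_i)\{h_i(z_i\ST\beta)+q_i-y_i\}.
\]
\end{algorithmic}
\end{algorithm}

The function $h_i$ equals the tangent to $h$ at $t_i$ on $[t_i-3\tau,t_i+3\tau]$, and has derivative $h'$ elsewhere. Hence $\Psi$ is the gradient of a strongly convex function and has a unique root. In the \emph{linear version} of the step, $h_i$ is the tangent on all of $\mathbb R$, so that
\begin{equation}\label{lin}
\hat\beta=\tilde F^{-1}\sum_{i\in S}z_iu'(t_i)\{y_i-q_i-h(t_i)+h'(t_i)t_i\}.
\end{equation}
This is Fisher scoring with $y_i$ replaced by $y_i-q_i$.

Ordinary Fisher scoring neglects $R_i(\eta_i-t_i)$, and $q_i$ estimates this quantity. However, a pilot with small Euclidean error may still have $|\eta_i-t_i|$ large at some rows. There the tangent is a poor approximation, whereas $h_i$ stays within $C\tau^2$ of $h$. As a result, the step contracts the systematic error from any starting point.

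We can therefore start from zero. Let $\cE_0(N)=0$. Let $\cE_t(N)$ be the output of Algorithm \ref{alg1} at level $N$, applied to about $N$ fresh observations, with a pilot $\cE_{t-1}(N)$ and $L$ auxiliary estimators $\cE_{t-1}(N/L)$. All these use disjoint sets of observations, which are chosen from the design alone in Lemma \ref{lem3}. The estimator used below is $\cE_T(N)$. Its nominal sample size is $(2^T-1)N$.

\subsection{Aggregated distributed estimators}

Fix $\Gamma\ge1$. An \emph{aggregated estimator} has the form
\begin{equation}\label{agg}
\bar\beta^W=\Big(\sum_{k=1}^KW_k\Big)^{-1}\sum_{k=1}^KW_k\hat\beta_k,
\qquad \Gamma^{-1}n_kI\preceq W_k\preceq\Gamma n_kI,
\end{equation}
where the vector $\hat\beta_k$ and the symmetric matrix $W_k$ are arbitrary functions of the data of client $k$. The choice $W_k=n_kI$ gives the \emph{weighted average} $\bar\beta$. Estimated Fisher information matrices give estimators of AEE type. Put
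\[
\rho_n=\Big(\frac{Kp}{n\log n}\Big)^{s/2}.
\]

\begin{theorem}\label{thm2}
Let $s\ge2$ and suppose that Assumptions \ref{A1}--\ref{A3} hold.
\begin{itemize}
\item[(i)] For every link in $\cH^s$ and every design, there are local estimators whose weighted average satisfies, for all $\beta_0\in\cB_n$ and $\alpha\in S_p$,
\[
\E|\alpha\ST(\bar\beta-\beta_0)|^2\le C\Big(\frac1n+\rho_n^2\Big),\qquad
\E\|\bar\beta-\beta_0\|^2\le C\Big(\frac pn+\rho_n^2\Big).
\]
\item[(ii)] There are a link in $\cH^s$, the same for all $n$, and a sequence of designs such that every weighted average and every aggregated estimator satisfy, respectively,
\begin{align}
\sup_{\beta_0\in\cB_n}\sup_{\alpha\in S_p}\E|\alpha\ST(\bar\beta-\beta_0)|^2&\ge c\Big(\frac1n+\rho_n^2\Big),\label{low1}\\
\sup_{\beta_0\in\cB_n}\E\|\bar\beta^W-\beta_0\|^2&\ge c\Big(\frac pn+\rho_n^2\Big).\label{low2}
\end{align}
The constant in \eqref{low2} may depend on $\Gamma$.
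\end{itemize}
\end{theorem}

For $K=1$ every estimator is a weighted average, so Theorem \ref{thm2} also gives the minimax rate for pooled data. For general $K$, in the worst case over $\cH^s$ and over designs, averaging can keep the risk $O(1/n)$ for all contrasts exactly when $Kp=O(n^{1-1/s}\log n)$. Aggregation can keep the Euclidean risk $O(p/n)$ exactly when $K=O((n/p)^{1-1/s}\log n)$.

To obtain the efficient variance, we spend a vanishing fraction of the data on the inputs of Algorithm \ref{alg1}. Let $N=\varphi_nn/K$, where $\varphi_n\to0$ slowly. Client $k$ computes a pilot $\cE_T(N)$ and $L$ auxiliary estimators $\cE_T(N/L)$. It applies Algorithm \ref{alg1} at level $N$ to the set $S_k$ of its remaining observations and sends the output $(\hat\beta_k,\tilde F_k)$. The server forms \eqref{agg} with $W_k=\tilde F_k$. Denote the result by $\bar\beta^F$.

\begin{theorem}\label{thm3}
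Suppose that Assumptions \ref{A1}--\ref{A3} hold. Assume either that $u\in\cH^s$ with $s\ge2$ and $Kp=o(n^{1-1/s}\log n)$, or that $u\in\cC^3$, $s=3$ and $Kp=O(n^{2/3}\log n)$. If $\varphi_n\to0$ slowly enough, then $\bar\beta^F$ is asymptotically efficient.
\end{theorem}

\begin{remark}
The two-round result of \citet{ZYMTF} requires $K^2p=O(n)$ and, by Remark \ref{rem1}, $Kp^2=O(n)$. Multiplying the two gives $Kp=O(n^{2/3})$. Thus, for bounded linear predictors, one round suffices throughout their range.
\end{remark}

\subsection{One-step distributed estimator}

At $p\asymp n^{2/3}\log n$, Theorem \ref{thm3} allows only boundedly many clients for links in $\cC^3$. Algorithm \ref{alg2} removes this restriction. Each client sends $O(p\log n)$ numbers in the first round, and one vector and one matrix in the second.

\begin{algorithm}[ht]
\caption{Corrected one-step distributed estimation}\label{alg2}
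\begin{algorithmic}[1]
\STATE With $N=\varphi_nn/K$, each client sends a pilot $\cE_T(N)$ and $L$ auxiliary estimators $\cE_T(N/L)$. Let $S_k$ index its remaining observations.
\STATE The server averages each of these $L+1$ estimators over the clients, with equal weights, and broadcasts the averages $\beta^{(0)},\dots,\beta^{(L)}$.
\STATE Client $k$ computes $t_i$ and $q_i$ at level $KN$ for $i\in S_k$. It sends its contributions to $\tilde F$ and to the sum in \eqref{lin}.
\STATE The server returns \eqref{lin} with $S=\bigcup_kS_k$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm4}
Suppose that Assumptions \ref{A1}--\ref{A3} hold. Assume either that $u\in\cH^s$ with $s\ge2$ and $p=o(n^{1-1/s}\log n)$, or that $u\in\cC^3$, $s=3$ and $p=O(n^{2/3}\log n)$. If
\[
Kp\le n^{1-\delta}(np)^{-1/(2s)}
\]
and $\varphi_n\to0$ slowly enough, then the output of Algorithm \ref{alg2} is asymptotically efficient.
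\end{theorem}

The condition on $p$ is necessary by Theorem \ref{thm1}. For $s=3$, the condition on $K$ reads $K\le n^{5/6-\delta}p^{-7/6}$. At the largest possible dimension, it allows $K\le n^\gamma$ for any $\gamma<1/18$.

\section{Examples}\label{sec4}

Choose $\theta^*$ and $a_0>0$ with $\theta^*+a_0[-2M-2,2M+2]\subset\Theta$. If $g(0)=0$ and $|g'-1|\le1/2$ on $[-2M-2,2M+2]$, then
\begin{equation}\label{link}
u=\theta^*+a_0g^{-1}
\end{equation}
is a link with the same smoothness as $g$.

\begin{example}[An oscillating link]\label{ex1}
Let $\ell_j=M/(10j^2)$, and choose disjoint intervals $[o_j-2\ell_j,o_j+2\ell_j]\subset(0,M)$. Let $\chi$ be infinitely differentiable, equal to one on $[-1,1]$ and supported in $(-2,2)$. For numbers $\gamma_j\in[0,1]$, put
\[
g(x)=x+\sum_{j\ge j_0}\psi_j(x),\qquad
\psi_j(x)=\gamma_j2^{-js}\chi\Big(\frac{x-o_j}{\ell_j}\Big)\cos\{\pi2^j(x-o_j)\}.
\]
We have $|\psi_j^{(k)}|\le C_k\gamma_j2^{j(k-s)}$, so $|g'-1|\le1/2$ for large $j_0$. For $k=\lceil s\rceil-1$,
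\[
|\psi_j^{(k)}(x)-\psi_j^{(k)}(x')|\le C2^{j(k-s)}\min(1,2^j|x-x'|)\le C|x-x'|^{s-k}.
\]
At most two summands contribute to an increment, so $u\in\cH^s$. If $s=3$ and $\gamma_j\to0$, the series of third derivatives converges uniformly because the supports are disjoint, and $u\in\cC^3$. These links give the lower bounds in Theorems \ref{thm1} and \ref{thm2}.
\end{example}

\begin{example}[A cubic spline link]\label{ex2}
Let $g(x)=x+c|x|^3$ with $c>0$ small. This is a cubic spline with one knot, and $u\in\cH^3$. Appendix C shows that \eqref{low1} holds for this link with $s=3$. A single knot therefore produces the worst-case rate for contrasts, including its logarithmic factor.
\end{example}

\begin{example}[Probit, logistic and Poisson regression]
These links belong to every $\cH^s$. Theorem \ref{thm3} with $s>\max(2,1/\delta)$ gives one-round efficiency under Assumptions \ref{A1}--\ref{A3} alone. The polynomial barriers above are caused by finite smoothness and do not apply to these three models.
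\end{example}

\section{Concluding remarks}\label{sec5}

With the link smoothness assumed by \citet{ZYMTF}, and over the designs of Assumption \ref{A1}, the dimension can be raised from $o(\sqrt n)$ to $O(n^{2/3}\log n)$ and no further. Averaging obeys the same law with $Kp$ in place of $p$.

The lower bounds on $K$ concern estimators of the form \eqref{agg}, not all one-round protocols, and we do not claim that the range of $K$ in Theorem \ref{thm4} is optimal. Our least favorable design is a one-way layout. It satisfies the fourth-moment condition of Remark \ref{rem1} only for bounded $p$, so more diffuse designs may allow more clients. Finally, the repeated sample splitting leads to large constants. A practical estimator with the same thresholds remains to be found.

\section*{Appendix}

\noindent\textbf{A \quad Proof for the correction step}
\medskip

Fix an integer $m\ge16/\kappa$, and let $C_1=2\max(C_{\max},1/C_{\min})$. An index set $S$ is \emph{$N$-regular} if
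\[
|S|\le C_1N\qquad\text{and}\qquad C_1^{-1}NI\preceq\sum_{i\in S}z_iz_i\ST\preceq C_1NI .
\]
For such a set, any vector $r$ and any numbers $x_i$,
\begin{equation}\label{reg}
\sum_{i\in S}(z_i\ST r)^2\le C_1N\|r\|^2,\qquad
\Big\|\sum_{i\in S}x_iz_i\Big\|^2\le C_1N\sum_{i\in S}x_i^2 .
\end{equation}
Since $u([-M,M])$ is a compact subset of $\Theta$,
\begin{equation}\label{mgf}
\E\exp(xe_i)\le\exp(Cx^2)\qquad\text{for }|x|\le c .
\end{equation}
Let $\omega$ denote the modulus of continuity. Put $\varepsilon_n=1$ in statements about $\cH^s$. In statements about $\cC^3$, put $s=3$ and $\varepsilon_n=\omega(h''',n^{-\kappa})+1/\log n$, with the modulus taken on $[-M-1,M+1]$, so that $\varepsilon_n\to0$. Define
\[
B(N)=\varepsilon_n\Big(\frac{p}{N\log n}\Big)^{s/2}.
\]

An estimator has a \emph{decomposition at level $N$ with remainder $r$} if it equals $\beta_0+\lambda+\zeta+r$ with the following properties. The vectors $\lambda$ and $\zeta$ have mean zero and are functions of $\beta_0$ and of the responses used by the estimator. For every $\alpha\in S_p$,
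\begin{align}
\E\exp(x\alpha\ST\lambda)&\le\exp(C_2x^2/N)\qquad\text{for }|x|\le N/(C_2\sqrt p),\label{dec1}\\
\|\alpha\ST\zeta\|_m&\le n^{-\kappa}/\sqrt N.\label{dec2}
\end{align}
The constant $C_2$ is fixed in the proof of Lemma \ref{lem2}, and we take $A=C_{\max}^{1/2}(C_2+10)$. We write $\xi=\lambda+\zeta$.

\begin{lemma}\label{lem1}
If \eqref{dec1} and \eqref{dec2} hold and $N\ge pn^{\delta/3}$, then $\|\alpha\ST\xi\|_m\le C/\sqrt N$ for $\alpha\in S_p$, and
\[
P\Big(\max_{i\le n}|z_i\ST\xi|>\tau(N)\Big)\le n^{-7}.
\]
\end{lemma}

\begin{proof}
The moment bound follows from \eqref{dec2} and from \eqref{dec1} with $x=\pm\sqrt N$. Taking $x=\pm\sqrt{N\log n}$ gives
\[
P\big(|\alpha\ST\lambda|>(C_2+9)\sqrt{\log n/N}\big)\le2n^{-9}.
\]
Markov's inequality gives $P(|\alpha\ST\zeta|>N^{-1/2})\le n^{-\kappa m}\le n^{-9}$. Apply both bounds to the directions of the $n$ rows.
\end{proof}

\begin{lemma}\label{lem2}
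Let $pn^{\delta/2}\le N\le N'\le n$, and let $S$ be $N'$-regular. Suppose that $\beta^{(0)},\dots,\beta^{(L)}$ use pairwise disjoint sets of responses, all disjoint from $S$. Suppose that $\beta^{(0)}$ has a decomposition at level $N$ and the others have decompositions at level $N/L$, with remainders $r^{(j)}$. Then the output of Algorithm \ref{alg1} has a decomposition at level $N$ with
\[
\lambda=\tilde F^{-1}\sum_{i\in S}z_iu'(t_i)e_i
\]
and with the following properties.
\begin{itemize}
\item[(i)] Conditionally on the responses used by the pilot, $\zeta$ has mean zero and $\|\alpha\ST\zeta\|_m\le n^{-2\kappa}/\sqrt N$ for $\alpha\in S_p$.
\item[(ii)] Outside an event of probability at most $n^{-6}$,
\begin{align}
\max_{i\in S}|t_i-\eta_i|&\le\tau+C\sqrt p\,\|r^{(0)}\|,\label{sup}\\
\|r\|&\le CB(N)+C\tau n^\kappa\sum_{j=0}^L\|r^{(j)}\|.\label{contr}
\end{align}
\end{itemize}
The same holds for the linear version, with $C\sqrt p\,\|r^{(0)}\|^2$ added to the right side of \eqref{contr}.
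\end{lemma}

\begin{proof}
Note that $\tau\le An^{-5\kappa}\sqrt{\log n}\le n^{-4\kappa}$. In Steps 1--3 we condition on the responses used by the pilot. Then $t_i$, $P_i$ and $\tilde F$ are fixed.

\emph{Step 1: the linear term.} Fix $\alpha\in S_p$ and put $c_i=u'(t_i)z_i\ST\tilde F^{-1}\alpha$. Since $\tilde F\succeq cN'I$,
\begin{equation}\label{ci}
\sum_{i\in S}c_i^2\le C/N',\qquad \max_{i\in S}|c_i|\le C\sqrt p/N'.
\end{equation}
As $\alpha\ST\lambda=\sum_ic_ie_i$, \eqref{mgf} gives \eqref{dec1} with a constant $C_2$ that depends only on the family, the link, $M$, $C_{\min}$ and $C_{\max}$. This fixes $C_2$ and $A$.

\emph{Step 2: the polynomials.} Jackson's theorem \citep[Chapter 7]{DL} states that any $f\in C^k[-1,1]$ is within $C_kL^{-k}\omega(f^{(k)},1/L)$ of a polynomial of degree at most $L$, for $L>k$. Use $k=\lceil s\rceil-1$ for $\cH^s$ and $k=3$ for $\cC^3$. This gives
\begin{equation}\label{jack}
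\sup_{|x|\le1}|P_i(x)-R_i(2\tau x)|\le C(\tau/L)^k\omega(h^{(k)},2\tau/L)\le CB(N).
\end{equation}
Since $h'$ is Lipschitz, $|R_i(d)|\le Cd^2$, and hence $|P_i|\le C\tau^2$ on $[-1,1]$. The Chebyshev coefficients of $P_i$ are at most twice this bound. The absolute values of the coefficients of the $l$th Chebyshev polynomial sum to at most $3^l$. Therefore $\sum_l|a_{il}|\le C3^L\tau^2$.

Put $d_i=\eta_i-t_i$, $x_i=d_i/(2\tau)$ and $G=\{i\in S:|x_i|\le1\}$. For $i\in G$, define
\[
X^\circ_{ij}=x_i+\frac{z_i\ST\xi^{(j)}}{2\tau},\qquad
q_i^\circ=\sum_{l=0}^La_{il}\prod_{j=1}^lX_{ij}^\circ,\qquad
\Lambda_i=\tau^{-2}\sum_{l=0}^L|a_{il}|\prod_{j=1}^L(1+|X^\circ_{ij}|).
\]
For $i\in S\setminus G$, put $q_i^\circ=0$. Let $\bar q_i$ be the conditional mean of $q_i^\circ$. The $X_{ij}^\circ$ are independent over $j$ with mean $x_i$, so $\bar q_i=P_i(x_i)$ for $i\in G$.

By Lemma \ref{lem1} and $L\le\log n$, we have $\|z_i\ST\xi^{(j)}\|_m\le C\sqrt{pL/N}\le C\tau$. Independence gives $\|\Lambda_i\|_m\le C_3^L$, where $C_3>1$ does not depend on $c_0$. We now fix $c_0=\min\{1,\kappa/(2\log C_3)\}$, so that
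\begin{equation}\label{Lam}
\|\Lambda_i\|_m\le n^{\kappa/2},\qquad i\in G .
\end{equation}

\emph{Step 3: the term $\zeta$.} Define
\[
\zeta=-\tilde F^{-1}\sum_{i\in G}z_iu'(t_i)(q_i^\circ-\bar q_i),
\]
which has conditional mean zero. Replacing the factors $X_{ij}^\circ$ by $x_i$ one at a time gives
\[
q_i^\circ-\bar q_i=\sum_{j=1}^LH_{ij}\,z_i\ST\xi^{(j)},\qquad
H_{ij}=\frac1{2\tau}\sum_{l=j}^La_{il}x_i^{l-j}\prod_{j'<j}X^\circ_{ij'} .
\]
Here $|H_{ij}|\le\tau\Lambda_i$, and $(H_{ij})_{i\in G}$ is independent of $\xi^{(j)}$. We apply Lemma \ref{lem1} given $(H_{ij})_{i\in G}$, then \eqref{reg} and Minkowski's inequality in $L^{m/2}$, and finally \eqref{ci} and \eqref{Lam}:
\[
\Big\|\sum_{i\in G}c_iH_{ij}z_i\ST\xi^{(j)}\Big\|_m
\le C\sqrt{\frac LN}\Big(N'\sum_{i\in G}c_i^2\|H_{ij}\|_m^2\Big)^{1/2}
\le C\tau n^{\kappa/2}\sqrt{\frac LN}.
\]
Summing over $j$ and using $\tau\le n^{-4\kappa}$ proves (i), and hence \eqref{dec2}.

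\emph{Step 4: the remainder.} Put $r=\hat\beta-\beta_0-\xi$. We work on the event
\[
\max_i|z_i\ST\xi^{(0)}|\le\tau,\qquad \max_i|z_i\ST\xi|\le\tau,\qquad \max_{i\in G}\Lambda_i\le n^\kappa .
\]
By Lemma \ref{lem1} and \eqref{Lam}, it fails with probability at most $2n^{-7}+n^{1-\kappa m/2}\le n^{-6}$. Since $|\eta_i|\le M$, the projection defining $t_i$ does not increase the error. Thus
\begin{equation}\label{di}
|d_i|\le\tau+|z_i\ST r^{(0)}|,
\end{equation}
which proves \eqref{sup}.

The definitions of $\lambda$ and $\zeta$ say that
\[
\sum_{i\in S}z_iu'(t_i)h'(t_i)z_i\ST\xi=\sum_{i\in S}z_iu'(t_i)(e_i-q_i^\circ+\bar q_i).
\]
Consequently $\Psi(\beta_0+\xi)=\sum_{i\in S}z_iu'(t_i)\varrho_i$, where
\[
\varrho_i=h_i(\eta_i+z_i\ST\xi)-h(\eta_i)-h'(t_i)z_i\ST\xi+\bar q_i+q_i-q_i^\circ .
\]
Each $h_i$ has slope at least $c$, so $\|\Psi(\beta)-\Psi(\beta')\|\ge cN'\|\beta-\beta'\|$. With $\Psi(\hat\beta)=0$ and \eqref{reg}, this gives
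\begin{equation}\label{mono}
\|r\|\le C\Big(\frac1{N'}\sum_{i\in S}\varrho_i^2\Big)^{1/2}.
\end{equation}

Let $i\in G$. Then $\eta_i+z_i\ST\xi$ is within $3\tau$ of $t_i$, where $h_i$ is the tangent. Hence
\[
\varrho_i=P_i(x_i)-R_i(d_i)+q_i-q_i^\circ .
\]
Put $\sigma_i=\sum_{j=1}^L|X_{ij}-X_{ij}^\circ|=\sum_{j=1}^L|z_i\ST r^{(j)}|/(2\tau)$. Since $|q_i^\circ|\le\tau^2\Lambda_i\le\tau^2n^\kappa$, the projection in the definition of $q_i$ would leave $q_i^\circ$ unchanged. Expanding the products therefore gives
\[
|q_i-q_i^\circ|\le\tau^2n^\kappa\min(e^{\sigma_i}-1,\,2)\le2\tau^2n^\kappa\sigma_i .
\]
Together with \eqref{jack}, this yields
\begin{equation}\label{good}
|\varrho_i|\le CB(N)+\tau n^\kappa\sum_{j=1}^L|z_i\ST r^{(j)}|,\qquad i\in G .
\end{equation}

Let $i\in S\setminus G$. Then $|d_i|>2\tau$, and \eqref{di} gives $|z_i\ST r^{(0)}|\ge|d_i|/2>\tau$. Using $|h_i-h|\le C\tau^2$, the Lipschitz property of $h'$ and $q_i^\circ=\bar q_i=0$, we obtain
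\begin{equation}\label{bad}
|\varrho_i|\le C\tau^2+C\tau|d_i|+\tau^2n^\kappa\le C\tau n^\kappa|z_i\ST r^{(0)}|,\qquad i\in S\setminus G .
\end{equation}
Inserting \eqref{good} and \eqref{bad} into \eqref{mono} and using \eqref{reg} proves \eqref{contr}.

In the linear version only \eqref{bad} changes. There $\varrho_i=q_i-R_i(d_i)$, and
\[
|R_i(d_i)|\le C(z_i\ST r^{(0)})^2\le C\sqrt p\,\|r^{(0)}\|\,|z_i\ST r^{(0)}|.
\]
This gives the additional term.
\end{proof}

\begin{lemma}\label{lem3}
Let $N_1,\dots,N_J\ge pn^{\delta/2}$ have sum at most $n_k$. Then $J_k$ contains disjoint subsets that are respectively $N_1$-regular, \dots, $N_J$-regular.
\end{lemma}

\begin{proof}
Assign the rows independently, using set $j$ with probability $N_j/n_k$. The matrix Chernoff inequality \citep[Theorem 1.1]{Tropp} concerns a sum of independent positive semidefinite $p\times p$ matrices of norm at most $Q$, whose mean has extreme eigenvalues $\mu_-\le\mu_+$. It shows that the spectrum of the sum lies in $[\mu_-/2,2\mu_+]$ except with probability $2p\exp\{-\mu_-/(8Q)\}$. Here $Q=C_{\max}p$ and $C_{\min}N_j\le\mu_-\le\mu_+\le C_{\max}N_j$. Also, set $j$ has more than $2N_j$ rows with probability at most $e^{-N_j/3}$. Since $J\le n$, these probabilities sum to $o(1)$, so a suitable assignment exists.
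\end{proof}

\begin{lemma}\label{lem4}
Let $n/(K\log^2n)\le N\le2^{-T}n_k$. Client $k$ can compute $\cE_T(N)$ so that every step at a level $N''$ uses an $N''$-regular set. The estimator has a decomposition at level $N$ in which \eqref{dec2} holds with $n^{-2\kappa}$. Outside the exceptional events of its steps, $\|r\|\le CB(N)$. Moreover, $\E\|\cE_T(N)\|^4\le C$.
\end{lemma}

\begin{proof}
The levels of all steps sum to $(2^T-1)N$. Each is at least $N/L^T\ge pn^{\delta/2}$ by Assumption \ref{A2}. Thus Lemmas \ref{lem2} and \ref{lem3} apply.

The estimator $\cE_0=0$ has a decomposition at every level, with $\lambda=\zeta=0$ and $r=-\beta_0$. By \eqref{contr}, a step at level $N''$ gives
\begin{equation}\label{rec}
\|r\|\le C_4B(N'')+n^{-2\kappa}\max_j\|r^{(j)}\|.
\end{equation}
Since $B(N''/L)=L^{s/2}B(N'')$ and $2L^{s/2}n^{-2\kappa}\le1$, induction on $t$ bounds the remainder of $\cE_t(N'')$ by $2C_4B(N'')+n^{-2\kappa t}\|\beta_0\|$. For $t=T$ we have $n^{-2\kappa T}\le n^{-s}\le B(N)$.

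Finally, $|h_i(0)|+|q_i|\le C$. The argument for \eqref{mono}, applied to $\Psi(0)$, gives $\|\cE_T(N)\|^2\le C+CN^{-1}\sum_{i\in S}y_i^2$. The moment bound follows from \eqref{mgf}.
\end{proof}

\noindent\textbf{B \quad Proofs of the upper bounds}
\medskip

Each of our procedures uses at most $K(L+2)^{T+1}\le n$ correction steps. Let $\Omega$ be the event on which none of their exceptional events occurs. Then $P(\Omega^c)\le n^{-5}$.

\medskip\noindent\textbf{Proof of Theorem \ref{thm2}(i).}
Let $\hat\beta_k=\cE_T(N)$ with $N=2^{-T}C_{\min}n/K$. Write $\bar\beta-\beta_0=\bar\xi+\bar r$, using the weights $n_k/n$. The $\xi_k$ are independent and centered, so Lemma \ref{lem1} gives $\E(\alpha\ST\bar\xi)^2\le C/n$, and hence $\E\|\bar\xi\|^2\le Cp/n$. On $\Omega$, Lemma \ref{lem4} gives $\|\bar r\|\le C\rho_n$. By the fourth-moment bound in that lemma and the Cauchy--Schwarz inequality, $\Omega^c$ contributes at most $Cn^{-5/2}$ to either risk. \qed

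\medskip
In Theorems \ref{thm3} and \ref{thm4} we take $1/\log n\le\varphi_n\to0$ and $N=\varphi_nn/K$. The levels of all steps in a client's $L+1$ preliminary estimators sum to less than $2^{T+1}N=o(n_k)$. One application of Lemma \ref{lem3} therefore provides all their sets. The remaining set $S_k$ is $n_k$-regular, the union $S=\bigcup_kS_k$ is $n$-regular, and
\begin{equation}\label{lost}
\Big\|\sum_{i\notin S}z_iz_i\ST\Big\|\le C\varphi_nn .
\end{equation}

\begin{lemma}\label{lem5}
Suppose that the $t_i\in[-M,M]$ are functions of the responses outside $S$, and that $\max_{i\in S}|t_i-\eta_i|\to0$ in probability. With $F=F_n(\beta_0)$ and $\tilde F=\sum_{i\in S}w(t_i)z_iz_i\ST$,
\[
\alpha\ST F^{1/2}\tilde F^{-1}\sum_{i\in S}z_iu'(t_i)e_i\to_dN(0,1).
\]
\end{lemma}

\begin{proof}
Condition on the responses outside $S$. The variance is $\alpha\ST F^{1/2}\tilde F^{-1}\tilde V\tilde F^{-1}F^{1/2}\alpha$, where $\tilde V=\sum_{i\in S}u'(t_i)^2v(\eta_i)z_iz_i\ST$. By \eqref{lost} and continuity, $\|\tilde F-F\|+\|\tilde V-F\|=o_p(n)$. Hence the variance tends to one in probability. The coefficients of the $e_i$ are at most $C\sqrt{p/n}\to0$ and have a bounded sum of squares. Since $\E e_i^4\le C$, Lyapunov's theorem applies.
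\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm3}.}
In both cases $\sqrt nB(n/K)\to0$. Choose $\varphi_n$ so that also $\sqrt nB(N)\to0$. With $\tilde F=\sum_k\tilde F_k$, Lemma \ref{lem2} gives
\[
\bar\beta^F-\beta_0=\tilde F^{-1}\sum_{i\in S}z_iu'(t_i)e_i+\sum_k\tilde F^{-1}\tilde F_k\zeta_k+\sum_k\tilde F^{-1}\tilde F_kr_k ,
\]
where $\|\tilde F^{-1}\tilde F_k\|\le C/K$. Multiply by $\alpha\ST F^{1/2}$, which has norm at most $C\sqrt n$.

On $\Omega$, Lemma \ref{lem4} and \eqref{rec} give $\max_k\|r_k\|\le CB(N)$, so the third term is $o_p(1)$. Given the responses of all pilots, the $\zeta_k$ are independent and centered. The second term thus has conditional variance at most $Cn^{1-4\kappa}/(KN)=Cn^{-4\kappa}/\varphi_n\to0$. Finally, \eqref{sup} gives $\max_{i\in S}|t_i-\eta_i|\le\tau+C\sqrt pB(N)\to0$ on $\Omega$. Lemma \ref{lem5} applies to the first term. \qed

\medskip
The case $K=1$ proves the sufficiency of the conditions in Theorem \ref{thm1}.

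\medskip\noindent\textbf{Proof of Theorem \ref{thm4}.}
Now $\sqrt nB(n)\to0$. Choose $\varphi_n$ so that $\sqrt nB(\varphi_nn)\to0$.

Averaging $K$ independent estimators from Lemma \ref{lem4} multiplies the level by $K$. For \eqref{dec1}, this follows by multiplying moment generating functions. For \eqref{dec2}, use the Marcinkiewicz--Zygmund bound $\|\sum_kY_k\|_m\le C_m(\sum_k\|Y_k\|_m^2)^{1/2}$ for independent centered variables, and $C_mn^{-2\kappa}\le n^{-\kappa}$. Hence the linear version of Lemma \ref{lem2} applies at level $KN=\varphi_nn$, with $N'=n$.

On $\Omega$, the remainders of the $L+1$ averages are at most
\[
CB(N/L)\le C\Big(\frac{Kp\log n}{n}\Big)^{s/2}\le n^{-\delta/2}(np)^{-1/4}=:\rho' .
\]
Since $\tau\le A\sqrt{p/n}\,\log n$, the final remainder satisfies
\begin{align*}
\sqrt n\,\|r\|&\le C\sqrt n\,\{B(\varphi_nn)+\tau n^\kappa L\rho'+\sqrt p\,\rho'^2\}\\
&\le o(1)+Cn^{\kappa-\delta/2}(p/n)^{1/4}\log^2n+Cn^{-\delta}\to0 .
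\end{align*}
Also $\E(\alpha\ST F^{1/2}\zeta)^2\le Cn^{-4\kappa}/\varphi_n\to0$. By \eqref{sup}, $\max_{i\in S}|t_i-\eta_i|\le\tau+C\sqrt p\,\rho'\to0$ on $\Omega$. Lemma \ref{lem5} gives \eqref{eff}. \qed

\bigskip\noindent\textbf{C \quad Proofs of the lower bounds}
\medskip

We use a one-way layout. Each row is $\sqrt p$ times a coordinate vector, and client $k$ uses each coordinate $\lfloor n_k/p\rfloor$ or $\lceil n_k/p\rceil$ times. Assumption \ref{A1} holds. Each of the $p$ cells of a client has at most $\mu=2C_{\max}n/(Kp)$ observations, and $\mu\ge n^\delta$.

For a link \eqref{link}, write $\beta_l=g(x_l)/\sqrt p$. The responses in cell $l$ then have canonical parameter $\theta^*+a_0x_l$. Let $f_x$ be the joint density of one cell on one client. Let $D$ be the smallest even integer with
\[
\epsilon:=2^{1-D}\le n^{-2s-6},
\]
so that $D\asymp\log n$. Put $R=\sqrt{D/\mu}\le Cn^{-\delta/2}\sqrt{\log n}$.

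The function $b$ is analytic near each compact subset of $\Theta$ and is real on the real axis. Therefore $|b(\operatorname{Re}\theta)-\operatorname{Re}b(\theta)|\le C(\operatorname{Im}\theta)^2$ there. It follows that, for real $|x|\le M$, the density $f_{x+z}$ extends analytically to complex $|z|\le R$, with
\begin{equation}\label{cauchy}
\int|f_{x+z}|\le\exp(C_5\mu R^2)=e^{C_5D}.
\end{equation}

Take the link of Example \ref{ex1}. Let $\Delta=2^{-j}$, with $j=j_n$, be the largest power of two not exceeding $e^{-C_5}/\sqrt{\mu D}$. Then
\[
\Delta^s\asymp\rho_n,\qquad \Delta\ge1/n,\qquad j_n\to\infty,\qquad D\Delta\le R\le\ell_j .
\]
Write $o=o_j$, and let $U+D/2$ have the binomial law with parameters $D$ and $1/2$. Let $\nu_+$ and $\nu_-$ be the laws of $o+U\Delta$ given that $U$ is even and odd, respectively. Both are symmetric about $o$ and have variance at most $D\Delta^2/2$. Moreover,
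\begin{equation}\label{gpm}
g(x)=x\pm\gamma_j\Delta^s\qquad\text{on the support of }\nu_\pm .
\end{equation}
Let $P_\pm$ and $\E_\pm$ refer to the experiment in which $x_1,\dots,x_p$ are drawn independently from $\nu_\pm$. The resulting $\beta$ lies in $\cB_n$, because $g$ maps $[0,M]$ onto itself. Put $\alpha_0=p^{-1/2}\mathbf 1$.

\begin{lemma}\label{lem6}
For $\phi(x)=1$ and for $\phi(x)=x-o$,
\[
\int\Big|\int\phi(x)f_x\,(\nu_+-\nu_-)(dx)\Big|\le\epsilon .
\]
Consequently, the laws of one client's responses under $P_+$ and $P_-$ are at $L^1$ distance at most $p\epsilon$. For any function $Y$ of these responses with $|Y|\le1$, and any $l$,
\[
|\E_+\{(x_l-o)Y\}-\E_-\{(x_l-o)Y\}|\le p\epsilon .
\]
\end{lemma}

\begin{proof}
Up to sign, integration against $\nu_+-\nu_-$ is $2^{1-D}$ times the $D$th finite difference with step $\Delta$. That difference is $\Delta^D$ times an average of the $D$th derivative over $|x-o|\le D\Delta/2$. For such $x$ and $|z|\le R$, we have $|\phi(x+z)|\le1$. Cauchy's formula and \eqref{cauchy} give
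\[
\int|\partial_x^D\{\phi(x)f_x\}|\le D!\,R^{-D}e^{C_5D}\le\big(e^{C_5}\sqrt{\mu D}\big)^D\le\Delta^{-D}.
\]
This proves the first claim. Each of the other two compares products of $p$ signed measures of norm at most one. Replacing one factor at a time proves them.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm2}(ii).}
We begin with the parametric terms. Give the numbers $\sqrt p\,\beta_l$ independent priors on $[-M,M]$, each with density proportional to $\cos^2\{\pi t/(2M)\}$. The pooled Fisher information for $\sqrt p\,\beta_l$ is at most $Cn/p$. The van Trees inequality \citep{GL} bounds the Bayes risk below by the reciprocal of the sum of the expected Fisher information and the information of the prior. Every estimator of $\beta_l$ therefore has Bayes risk at least $c/n$. This gives the terms $1/n$ and $p/n$, for any link.

Now take $\gamma_j=1$ for all $j$. Put $\bar W=n^{-1}\sum_kW_k$ and
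\[
V=\alpha_0\ST\bar W(\bar\beta^W-\beta).
\]
Then $|V|\le\Gamma\|\bar\beta^W-\beta\|$, and $V=\alpha_0\ST(\bar\beta-\beta)$ for a weighted average. It suffices to show that $\sup_{\beta\in\cB_n}\E_\beta V^2\ge c\Delta^{2s}$. We may assume that this supremum is at most one. Write
\begin{equation}\label{V}
V=\sum_kY_k-\alpha_0\ST\bar W(\beta-o\alpha_0),\qquad Y_k=n^{-1}\alpha_0\ST W_k(\hat\beta_k-o\alpha_0).
\end{equation}
The second term of $V$ is bounded, and the $Y_k$ are independent. Hence $\mathrm{Var}_\beta(Y_k)\le C$ for all $\beta\in\cB_n$.

Move $x$ along the segment from $o\mathbf 1$ to a support point of either prior. In an exponential family, the derivative of $\E Y_k$ along this segment is the covariance of $Y_k$ with the score. The score has variance at most $Cn$, so $\E Y_k$ changes by at most $C\sqrt n$. Thus $\E_\pm(Y_k-y_k^*)^2\le Cn$ for a constant $y_k^*$. By the Cauchy--Schwarz inequality and Lemma \ref{lem6},
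\begin{equation}\label{means}
\Big|\E_+\sum_kY_k-\E_-\sum_kY_k\Big|\le CK\sqrt{np\epsilon}\le Cn^{-s-1}.
\end{equation}

Under $P_\pm$, \eqref{gpm} gives
\[
\alpha_0\ST\bar W(\beta-o\alpha_0)=\frac1{n\sqrt p}\sum_{k,l}(W_k\alpha_0)_l(x_l-o)\ \pm\ \Delta^s\alpha_0\ST\bar W\alpha_0 .
\]
Since $|(W_k\alpha_0)_l|\le\Gamma n_k$, Lemma \ref{lem6} shows that the two expectations of the first term differ by at most $\Gamma p^{3/2}\epsilon\le Cn^{-s-1}$. Also $\alpha_0\ST\bar W\alpha_0\ge1/\Gamma$. Combining this with \eqref{V} and \eqref{means},
\[
\E_-V-\E_+V\ge2\Delta^s/\Gamma-Cn^{-s-1}\ge\Delta^s/\Gamma .
\]
Hence $|\E_\beta V|\ge\Delta^s/(2\Gamma)$ for some $\beta\in\cB_n$. \qed

\medskip\noindent\textbf{Proof of necessity in Theorem \ref{thm1}.}
Let $K=1$. If the condition in (i) fails, take $\gamma_j=1$ for all $j$. Then $\sqrt n\,\Delta^s\ge c$ along a subsequence.

If the condition in (ii) fails, take $s=3$. Choose a subsequence along which $1\le\sqrt n\,\Delta^3\to\infty$ and $j_n$ is strictly increasing. Put $\gamma_{j_n}=(\sqrt n\,\Delta^3)^{-1}$ along it, and $\gamma_j=0$ for all other $j$. The link is then in $\cC^3$. In both cases, $\sqrt n\,\gamma_j\Delta^s\ge c$ along a subsequence, to which we restrict attention.

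Suppose that $\hat\beta$ is asymptotically efficient. Let $\sigma^2(\beta)=\alpha_0\ST F_n^{-1}(\beta)\alpha_0$, and apply \eqref{eff} with $\alpha=F_n^{-1/2}(\beta)\alpha_0/\sigma(\beta)$. Since \eqref{eff} holds along every sequence of parameters,
\[
\sup_{\beta\in\cB_n}\sup_{t\in\mathbb R}\Big|P_\beta\{\alpha_0\ST(\hat\beta-\beta)\le t\sigma(\beta)\}-\Phi(t)\Big|\to0,
\]
where $\Phi$ is the standard normal distribution function.

On the supports of the priors, $x_l-o\to0$ and $g'(x_l)\to1$ uniformly. The matrix $F_n(\beta)$ is diagonal, and $w(g(x))=a_0^2b''(\theta^*+a_0x)/g'(x)^2$. Hence $\sigma(\beta)/\bar\sigma_n\to1$ uniformly on both supports, for a common sequence $\bar\sigma_n\asymp n^{-1/2}$. With $Z=p^{-1}\sum_l(x_l-o)/\bar\sigma_n$, \eqref{gpm} now gives
\[
P_\pm(\alpha_0\ST\hat\beta\le o)=\E_\pm\Phi\big(-Z\mp\gamma_j\Delta^s/\bar\sigma_n\big)+o(1).
\]
Under either prior $Z$ is symmetric, so $\E_\pm\Phi(-Z)=1/2$. Its variance is at most $CnD\Delta^2/p\le C$, so $|Z|\le C$ with probability at least $1/2$. As $\gamma_j\Delta^s/\bar\sigma_n\ge c$, there is $c'>0$ with
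\[
P_+(\alpha_0\ST\hat\beta\le o)\le\tfrac12-c',\qquad P_-(\alpha_0\ST\hat\beta\le o)\ge\tfrac12+c' .
\]
By Lemma \ref{lem6}, these probabilities differ by at most $p\epsilon\to0$. This is a contradiction. \qed

\medskip\noindent\textbf{Proof for Example \ref{ex2}.}
Let $s=3$, $o=0$ and $H=e^{-C_5}R/2$. By \citet{Bernstein}, the uniform distance on $[-1,1]$ from $|x|^3$ to the polynomials of degree at most $D$ is at least $cD^{-3}$. As in \citet{LNS}, the Hahn--Banach and Riesz theorems then give probability measures $\nu_\pm$ on $[-H,H]$ with equal moments up to order $D$ and
\[
\int|x|^3\,d(\nu_+-\nu_-)\ge c(H/D)^3\asymp\rho_n .
\]
By \eqref{cauchy}, the $k$th Taylor coefficient of $f_x$ at zero has $L^1$ norm at most $R^{-k}e^{C_5D}$. Hence
\[
\int\Big|\int f_x\,(\nu_+-\nu_-)(dx)\Big|\le2e^{C_5D}\sum_{k>D}(H/R)^k\le\epsilon .
\]
The proof of \eqref{means} applies without change to any weighted average whose worst-case risk for $\alpha_0\ST\beta$ is at most one. The two prior expectations of $\alpha_0\ST\bar\beta$ therefore differ by $O(n^{-4})=o(\rho_n)$, while those of $\alpha_0\ST\beta$ differ by at least $c\rho_n$. So the bias is at least $c\rho_n$ at some $\beta\in\cB_n$. Together with the van Trees bound, this proves \eqref{low1}. \qed

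\end{document}
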